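# How Far Back Can a Root Cause Be Traced in Hawkes Processes with Time Lags?

Claude

*Autonomous unpublished manuscript*

## Abstract

Time lags have been built into multivariate Hawkes processes partly to support *root cause analysis*. We ask when the root cause of an event can be recovered at all, even with every parameter known. We consider delayed exponential kernels with decay rate $\beta$ and branching ratio $1-1/T$, so that a typical event lies about $T$ generations from its root. For every strongly connected Granger graph and every choice of positive lags, we find an explicit *tracing depth* $T^*$. The optimal accuracy tends to one if $T/T^*\to0$ and to zero if $T/T^*\to\infty$. The depth is set by the arithmetic of the total lags around the cycles of the graph. For generic lags and $r$ independent cycles, it has order $\beta^{2/r}$ for $r\le3$, $\sqrt{\beta\log\beta}$ for $r=4$, and $\sqrt\beta$ for $r\ge5$. Without lags it is exponential in $\beta$.

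## 1 Introduction

Infections, alarms and messages arrive in cascades, and the record usually shows only when each event happened and what type it had. Multivariate Hawkes processes describe such records through a Granger causality graph, which says which *types* trigger which. An investigator often needs more: the particular outside event that started the cascade leading to a given case.

Yang, Miao and Li (2023) attach an explicit time lag to each edge of this graph. They prove that the lags are identifiable and propose that the inferred lags be used to trace root causes. They also note that the lags play no part in the stationarity condition. Nor do the lags change the mean event rates or the shapes of the family trees.

In this paper we suppose that the lags have been learned perfectly, and ask *how many generations back the root can then be found*. Two effects compete. A known lag says where to look for the parent of an event. But routes with different total lags scatter a cascade over time, where it mingles with other cascades. We show that a cascade on a graph with $r$ independent cycles behaves like a branching random walk in $r$ dimensions, although the data have no spatial coordinate.

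Our contributions are the following. (*i*) We determine the tracing depth for every lag vector, with matching possibility and impossibility results. (*ii*) We show that for generic lags its order depends only on the number of independent cycles, with a logarithmic correction at four. (*iii*) We show that lags reduce the depth from exponential to polynomial in $\beta$. Related work is discussed in Appendix A.

## 2 Preliminaries

**Hawkes Processes.** An event $x$ has a time $t(x)\in\mathbb R$ and a type $u(x)\in\{1,\dots,U\}$. Given base rates $\mu_u>0$ and triggering functions $g_{uv}\ge0$, write $g(x,y)=g_{u(x)u(y)}(t(x)-t(y))$. The Hawkes process $N$ has conditional intensity
$$\lambda(x)=\mu_{u(x)}+\sum_{y\in N}g(x,y).$$

When $[\int g_{uv}]$ has spectral radius below one, the stationary process is a Poisson collection of finite *clusters* (Hawkes and Oakes, 1974). Roots of type $u$ arrive at rate $\mu_u$, and each event $y$ independently has a Poisson process of children with intensity $g(\cdot,y)$. We write $R(x)$ for the root of $x$ and $\operatorname{gen}x$ for its generation. The chain from $R(x)$ to $x$ is its *lineage*. The record $N$ does not include parentage.

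**Theorem 1** (Parent probabilities; Zhuang et al., 2002; Zhang et al., 2018). *Given $N$, the parents of different events are independent. The event $x$ has parent $y$ with probability $g(x,y)/\lambda(x)$, and is a root with probability $\mu_{u(x)}/\lambda(x)$.*

## 3 Model: Root Causes under Time Lags

Fix $\mu$ and an irreducible nonnegative matrix $M=[m_{uv}]$ of spectral radius one. The Granger graph has an edge $v\to u$ when $m_{uv}>0$. Self-loops are allowed, and $\mathcal E$ is the edge set. We use the delayed exponential kernel
$$g_{uv}(t)=\rho\,m_{uv}\,\beta e^{-\beta(t-\delta_{uv})}\,\mathbf 1(t>\delta_{uv}),\qquad \rho=1-1/T,$$
with $T\ge2$, $\beta\ge3$ and $\delta\in[\delta_-,\delta_+]^{\mathcal E}$, where $0<\delta_-<\delta_+$ are fixed. Positive constants $c,C$, and those implied by $\asymp$, depend only on $M,\mu,\delta_\pm$.

Let $o$ be a *typical event*: we work under the Palm distribution, with $t(o)=0$. Its expected generation is of order $T$. Put $R=R(o)$. The *optimal accuracy* is
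$$p^*=\sup_{\hat R}\ \mathbb P(\hat R=R),$$
where $\hat R$ may use the entire record and all the parameters.

## 4 Traceability

Let $\mathcal Z\subset\mathbb Z^{\mathcal E}$ be the lattice of *circulations*, the signed integer edge weights with equal inflow and outflow at every node. Its rank is the number of independent cycles,
$$r=|\mathcal E|-U+1.$$
Two routes with the same endpoints differ by a circulation $h$, and their total lags differ by $\langle\delta,h\rangle$. With $|\cdot|$ the $\ell^1$ norm, define
$$\|h\|=|h|+\beta\,|\langle\delta,h\rangle|.$$

Let $s_1\ge\dots\ge s_r\ge1$ be the successive minima of $\mathcal Z$ for this norm, in *decreasing* order. Thus $s_{r+1-i}$ is the least radius of a ball about $0$ containing $i$ linearly independent circulations. Set $s_i=1$ for $i>r$. The *tracing depth* is
$$\boxed{\,T^*=\max\Big\{s_1^2,\ \sqrt\beta,\ \sqrt{s_1s_2s_3s_4\log\beta}\Big\}.}$$

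**Theorem 2** (Traceability).

(*i*) *Along any sequence of $(\beta,T,\delta)$ with $T/T^*\to0$, we have $p^*\to1$. The backward sampler of Section 5 also has accuracy tending to one.*

(*ii*) *If $T\ge2T^*$, then $p^*\le C/\sqrt{\log(T/T^*)}$.*

**Proof Sketch.** For (*ii*), we cut the lineage of $o$ and attach it to another cluster. This changes the root and leaves the record unchanged. Above $T^*$ such switches lead to many different clusters, and an estimator can name only one.

For (*i*), a symmetry of posterior sampling reduces the error to the chance that an *older* cluster touches a well-behaved path. We bound this chance in three ways, one for each term of $T^*$. They use a first moment, a phase that is nearly conserved along lineages, and the fact that one contact brings many more. The full proof is in Appendices B–D. ∎

**Corollary 3** (Effect of the graph). *Always $\sqrt\beta\le T^*\le C\beta^2$. Moreover, as $\beta\to\infty$:*

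(*i*) *If $\delta$ is drawn from a fixed bounded density, then $T^*/T_r$ and $T_r/T^*$ are bounded in probability, where*

| $r$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $T_r$ | $\beta^2$ | $\beta$ | $\beta^{2/3}$ | $\sqrt{\beta\log\beta}$ | $\sqrt\beta$ |

(*ii*) *For almost every fixed $\delta$, $T^*=\beta^{\max(2/r,\,1/2)+o(1)}$.*

(*iii*) *If $\delta$ is fixed and the total lags of all directed cycles are integer multiples of one number, then $T^*$ has order $\beta^2$, whatever $r$ is.*

**Proposition 4** (No lags). *Suppose instead that $\delta=0$. Then $p^*\to1$ if $(\log T)/\beta\to0$, and $p^*\to0$ if $(\log T)/\beta\to\infty$.*

## 5 Inference: Backward Sampling

The *backward sampler* is stochastic declustering (Zhuang et al., 2002) applied to one lineage. Start at $o$. From $x$, move to $y$ with probability $g(x,y)/\lambda(x)$, and otherwise stop. Output the final event $\tilde R$.

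By Theorem 1, the sampled and true lineages are independent and identically distributed given $N$. Theorem 2 says that no procedure can trace deeper than this one by more than a constant factor.

## 6 Examples

**Two Types.** Two types that trigger only each other have $r=1$ and depth of order $\beta^2$. Adding a self-loop at type 1 gives $r=2$, and the depth now depends on $\alpha=\delta_{11}/(\delta_{12}+\delta_{21})$. For rational $\alpha$ it remains of order $\beta^2$. For $\alpha=\sqrt2$, every nonzero circulation has $|\langle\delta,h\rangle|\ge c/|h|$. Hence $s_1\asymp s_2\asymp\sqrt\beta$ by Lemma 7 below, and the depth falls to order $\beta$.

**Three Types.** Three types that all trigger one another, without self-loops, have $r=4$ and generic depth $\sqrt{\beta\log\beta}$. One self-loop reduces this to $\sqrt\beta$.

## 7 Limitation

The results concern the stationary linear model with a strongly connected graph and a common decay rate. The constants depend on $M$, so a very weak edge may matter only for very large $\beta$. We do not determine the limiting accuracy when $T\asymp T^*$, and we do not claim that the rate in Theorem 2(*ii*) is sharp.

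## 8 Conclusion

Knowing the time lags allows root causes to be traced up to an explicit depth and no further. The lags leave stationarity and mean rates untouched, but their sums around the cycles of the Granger graph determine this depth.

## References

- P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.*, 1961.
- J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
- A. Daw and A. Goel. On the cluster duration distribution of the Markovian Hawkes process. arXiv:2611.33494, 2026.
- F. Gao, Y. Wang and L. Zhu. Hydrodynamic and stochastic limits of space-time Hawkes processes. arXiv:2610.31604, 2026.
- A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.
- M. Henk. Successive minima and lattice points. *Rend. Circ. Mat. Palermo Suppl.*, 2002.
- T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. *Ann. Appl. Probab.*, 2015.
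- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- J.-F. Le Gall and S. Lin. The range of tree-indexed random walk. *J. Inst. Math. Jussieu*, 2016.
- J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.
- D. Sornette and S. Utkin. Limits of declustering methods for disentangling exogenous from endogenous events in time series with foreshocks, main shocks and aftershocks. arXiv:0903.3217, 2009.
- C. Yang, H. Miao and S. Li. Hawkes processes with delayed Granger causality. arXiv:2308.06106, 2023.
- L. Zdeborová and F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Adv. Phys.*, 2016.
- W. Zhang, F. Bu, D. Owens-Oas, K. Heller and X. Zhu. Who started it? Identifying root sources in textual conversation threads. arXiv:1809.03648, 2018.
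- Q. Zhu. An upper bound for the probability of visiting a distant point by a critical branching random walk in $\mathbb Z^4$. *Electron. Commun. Probab.*, 2019.
- J. Zhuang, Y. Ogata and D. Vere-Jones. Stochastic declustering of space-time earthquake occurrences. *J. Amer. Statist. Assoc.*, 2002.

## Appendix Overview

- Appendix A discusses *related work*.
- Appendix B proves *auxiliary estimates* for walks, trees and lattices.
- Appendix C proves *impossibility*, Theorem 2(*ii*).
- Appendix D proves *possibility*, Theorem 2(*i*).
- Appendix E proves Corollary 3 and Proposition 4.

## A Related Work

**Root Causes and Declustering.** Zhuang et al. (2002) introduced stochastic declustering. Zhang et al. (2018) compute posterior probabilities of root sources by dynamic programming. Closest to our question, Sornette and Utkin (2009) found in simulations that reconstructed ancestries can be unreliable even with the true parameters. Yang et al. (2023) and Linkerhägner et al. (2026) give guarantees for the lags and for the graph, respectively. *We know of no earlier threshold theorem for recovering the root of an individual event, with or without lags.*

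**Nearly Critical Hawkes Processes.** Jaisson and Rosenbaum (2015) obtained diffusion limits as the branching ratio tends to one. Gao et al. (2026) obtain superprocess limits when events have spatial positions. Daw and Goel (2026) show that the mean duration of an undelayed univariate cluster grows logarithmically near criticality, which is the mechanism behind Proposition 4. *In our setting the spatial behavior is created by the lags.*

**Proof Techniques.** The critical role of dimension four for branching random walks is well known (Le Gall and Lin, 2016). Our third possibility bound adapts the depth-first first-visit method used for hitting probabilities in $\mathbb Z^4$ (Zhu, 2019). The exchangeability of the truth and a posterior sample is the Nishimori identity (Zdeborová and Krzakala, 2016). Lemmas 5 and 6 are estimates of a standard kind. *The new steps are the switching inequality, the reduction to older clusters, and the link to the lattice of circulations.*

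## B Auxiliary Estimates

A *walk* is a sequence $x_0,\dots,x_n$ with $g(x_i,x_{i-1})>0$. If step $i$ uses edge $e$, its *excess* is $\eta_i=\beta(t(x_i)-t(x_{i-1})-\delta_e)$. Let $F\in\mathbb Z^{\mathcal E}$ count the edges used, let $S=\sum_i(\eta_i-1)$, and put $\bar\delta_e=\delta_e+1/\beta$. The duration of the walk is
$$\langle\bar\delta,F\rangle+S/\beta .$$
Note that $\|h\|\asymp|h|+\beta|\langle\bar\delta,h\rangle|$.

Let $q>0$ satisfy $q^\top M=q^\top$. The *reference walk* from type $v$, with law $P_v$, has type transition probabilities $P(v,u)=q_um_{uv}/q_v$ and independent $\mathrm{Exp}(1)$ excesses. Its stationary edge frequencies $\pi$ form a positive real circulation of mass one. The *fluctuation* of an $n$-step walk is
$$\mathrm{fl}=|F-n\pi|+|S|.$$
It is subadditive under concatenation.

We use three consequences of Perron–Frobenius theory and the Mecke formula (Last and Penrose, 2017, Chapter 4).

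**(F1)** The expected number of $n$-step lines of descent from a type-$v$ event that lie in a set $\mathcal B$ is $\asymp\rho^nP_v(\mathcal B)$. Events of generation $n$ and any given type have intensity $\asymp\rho^n$. The total intensity is $\asymp T$.

**(F2)** In an expected sum over the events of a cluster, each point of the selected lineage carries an independent ordinary cluster in addition to the lineage.

**(F3)** The clusters not containing $o$ form an independent stationary copy of the process. The lineage $\gamma=(x_0,\dots,x_L)$ of $o$, taken up to translation, satisfies
$$\mathbb P(L=n,\ \gamma\in\mathcal B)\asymp T^{-1}\rho^n\sum_vP_v(\mathcal B).$$

**Lemma 5** (Walks). *Consider an $n$-step reference walk.*

(a) *Some subwalk has $\mathrm{fl}\ge x\sqrt n$ with probability at most $Ce^{-cx}$.*

(b) *$P_v(F)\le Cn^{-(r-1)/2}e^{-c|F-n\pi|/\sqrt n}$, and the density of $S$ at $s$ is at most $Cn^{-1/2}e^{-c|s|/\sqrt n}$.*

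(c) *Fix $B$ and let $n\ge n_0(B)$. Suppose $F$ has total $n$, satisfies $|F-n\pi|\le B\sqrt n$, and differs by a circulation from the counts of a walk starting at type $v$. Then $P_v(F)\ge c_Bn^{-(r-1)/2}$. The density of $S$ is at least $c_Bn^{-1/2}$ on $[-B\sqrt n,B\sqrt n]$.*

*Proof.* (a) By the Poisson equation for a finite irreducible chain, each coordinate of $F-n\pi$ is a martingale with bounded increments plus a bounded term. The increments of $S$ are independent, centered and have exponential tails. Apply Doob's inequality to the exponentials with parameter $\pm1/(2\sqrt n)$.

For (b) and (c) we use Whittle's formula (Billingsley, 1961, Theorem 2.1). For nonnegative counts $F$ with the inflows and outflows of a route from $v$, it states that
$$P_v(F)=\Delta(F)\prod_w\Big[F_{w\cdot}!\prod_u\frac{P(w,u)^{F_{w\to u}}}{F_{w\to u}!}\Big].$$
Here $F_{w\cdot}=\sum_uF_{w\to u}$, and $\Delta(F)$ is a cofactor of $I-[F_{w\to u}/F_{w\cdot}]$. The cofactor is bounded. As $F/n\to\pi$ it tends to a cofactor of $I-P$, which is positive by irreducibility.

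The multinomials have $|\mathcal E|-U=r-1$ free coordinates in total. Stirling's formula therefore gives (c), including the claim for the centered gamma variable $S$. It also gives $P_v(F)\le Cn^{-(r-1)/2}$ when all $F_{w\cdot}\ge cn$, and otherwise that bound follows from (a).

To obtain the exponential factor in (b), split the walk in halves. One half carries at least half of the deviation. Apply (a) to that half and the uniform bound to the other. The same argument applies to $S$, and the case $n=1$ is immediate. ∎

**Lemma 6** (Trees). *Let $K=2^k$ and $x\ge0$. A cluster contains an event of generation in $[K,2K)$ whose lineage has $\mathrm{fl}\ge x\sqrt K$ with probability at most $CK^{-1}\rho^{K/2}e^{-cx}$.*

*Proof.* Let $p_n(v)$ be the probability that a type-$v$ event has descendants $n$ generations later, and let $a_n=\max_vp_n(v)/q_v$. Then
$$p_{n+1}(v)\le1-e^{-a_nq_v}\le \frac{a_nq_v}{1+a_nq_v/2}.$$
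So $1/a_{n+1}\ge1/a_n+c$, and $p_n(v)\le C/n$.

The case $K=1$ follows from (F1). For $K\ge2$ and $x\le1$, count the events of generation $K/2$ that have descendants $K/2$ generations later.

Now let $x>1$, and take an event of generation $n$ as in the statement. Put $n_j=2^j(\lfloor n/2^j\rfloor-1)$ for $0\le j\le k$, so that $n_0=n-1$ and $n_k=0$. For $j<k$,
$$n_j\ge K/2,\qquad n-n_j\ge2^j,\qquad n_j-n_{j+1}\in\{2^j,2^{j+1}\}.$$
By subadditivity, some segment $[n_{j+1},n_j]$ has $\mathrm{fl}\ge cx\,2^{j/2}2^{(k-j)/4}$, or the last step satisfies this with $j=0$.

The endpoint of segment $j$ lies in one of at most $2^{k-j+1}$ generations and has descendants $2^j$ generations later. By (F1) and Lemma 5(a), the expected number of such endpoints is at most
$$C\,2^{k-j}\rho^{K/2}\exp(-cx2^{(k-j)/4})\,2^{-j}.$$
The last step obeys the bound for $j=0$. Since $2^{k-2j}=K^{-1}4^{k-j}$, summing over $j$ proves the lemma. ∎

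**Lemma 7** (Lattice). *Let $\nu(w)=\#\{h\in\mathcal Z:\|h\|\le w\}$ and $d(n)=\prod_{i\le r}(1+s_i/\sqrt n)$.*

(a) *We have $s_1\cdots s_r\asymp\beta$ and $\nu(w)\asymp\prod_{i\le r}(1+w/s_i)$. Hence $\beta n^{-r/2}\nu(\sqrt n)\asymp d(n)$.*

(b) *For large $\beta$ there are a frequency $\omega$ with $|\omega|\ge c$ and a set $\Theta$ of at most $U^2$ numbers such that every walk of duration $t$ satisfies*
$$\operatorname{dist}(\omega t,\Theta+\mathbb Z)\le C(1+\mathrm{fl})/s_1.$$

*Proof.* (a) Since $\langle\delta,\pi\rangle\ge\delta_-$, the unit ball of $\|\cdot\|$ in the span of $\mathcal Z$ has volume $\asymp1/\beta$. By Minkowski's second theorem, this volume times $\prod s_i$ is $\asymp1$ (Cassels, 1959, Chapter VIII). Henk (2002) proves $\nu(w)\le2^{r-1}\prod(1+2w/s_i)$. For the lower bound, take independent vectors of norms $s_i$ and combine them with integer coefficients of size at most $w/(rs_i)$.

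(b) Mahler's transference theorem (Cassels, 1959, Chapter VIII) gives a nonzero linear form $\chi$, integer-valued on $\mathcal Z$, with $|\chi(h)|\le C\|h\|/s_1$ on the span of $\mathcal Z$. Put $\omega=\chi(\pi)/\langle\bar\delta,\pi\rangle$.

For a walk that ends at its starting type, $F\in\mathcal Z$. The vector $h=F-t\pi/\langle\bar\delta,\pi\rangle$ has $|h|\le C\,\mathrm{fl}$ and $\beta\langle\bar\delta,h\rangle=-S$. Therefore
$$|\chi(F)-\omega t|=|\chi(h)|\le C\,\mathrm{fl}/s_1 .$$
Close any other walk by a fixed return route with unit excesses. The durations of these routes, multiplied by $-\omega$, form $\Theta$.

Finally, simple directed cycles span the circulations, so one of them has $|\chi(F)|\ge1$. Apply the display to it with unit excesses. Since $s_1\ge c\beta^{1/r}$, this gives $|\omega|\ge c$. ∎

## C Detailed Proof of Impossibility (Theorem 2(*ii*))

Take powers of two $K_0$ and $K_1=2^JK_0\le T$, with $J\ge1$. Define the symmetric weight $\psi(i,m)=K^{-2}$ if $i,m\in[K,2K)$ for a power of two $K\in[K_0,K_1)$, and $\psi=0$ otherwise. For each cluster $\mathcal C$ not containing $o$, put
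$$W_{\mathcal C}=\sum_{i<L}\sum_{y\in\mathcal C}\psi(i,\operatorname{gen}y)\,g(x_{i+1},y).$$
Let $W=\sum_{\mathcal C}W_{\mathcal C}$ and $Q=\mathbb E\sum_{\mathcal C}W_{\mathcal C}^2$.

**(*i*) A switching inequality.** We claim that
$$p^*\le CK_1/T+C\sqrt Q/J.\tag{1}$$

Whether $x\in\gamma$ depends only on the parents of events later than $x$. The root and generation of an event earlier than $x$ depend only on the parents of events earlier than $x$. By Theorem 1, averaging over the parent $y'$ of $x$ gives, for any estimator,
$$\mathbb E[W\mathbf 1(\hat R=R)]=\mathbb E\sum_{x,y,y'}\mathbf 1(x\in\gamma)\,\mathbf 1\big(R(y')=\hat R\ne R(y)\big)\,\psi(\operatorname{gen}y',\operatorname{gen}y)\,\frac{g(x,y')g(x,y)}{\lambda(x)}.$$

Now read the right side with $y$ as the parent of $x$. It becomes the mean of $W_{\mathcal C}$ for the cluster rooted at $\hat R$, taken as zero if there is no such cluster or if it contains $o$. Hence
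$$\mathbb E[W\mathbf 1(\hat R=R)]\le\mathbb E\max_{\mathcal C}W_{\mathcal C}\le\sqrt Q.$$

Let $\bar W=\mathbb E[W\mid\gamma]$. By (F3), $W$ is a Poisson sum given $\gamma$, so $\mathbb E(W-\bar W)^2=Q$. Thus $\mathbb E[\bar W\mathbf 1(\hat R=R)]\le2\sqrt Q$. On $\{L\ge K_1\}$, (F1) gives $\bar W\asymp\sum_{i,m}\psi(i,m)\rho^{m+1}\asymp J$. Since $\mathbb P(L<K_1)\le CK_1/T$, (1) follows.

**(*ii*) Reduction to pairs of routes.** Let $f=g/\rho$, and use matrix convolution to define
$$D_n=\sum_{b\ge1}\sum_{u,v}\int f^{*n}_{uv}(t)\,f^{*b}_{uv}(t)\,dt.$$

Expand $Q$ over pairs $(i,y)$ and $(i',y')$, with $i\le i'$ at the cost of a factor two. The two weights are at most $Ci^{-2}$ and $Ci'^{-2}$, and $m=\operatorname{gen}y\le2i$. Let $y^{(a)}$ be the ancestor $a$ generations before $y$. By (F2), the mean of $\sum_{y'\in\mathcal C}g(x_{i'+1},y')$ is
$$\sum_{a=0}^m\sum_{b\ge1}g^{*b}(x_{i'+1},y^{(a)}).$$

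Events of generation $m-a$ have bounded intensity. The route $y^{(a)}\to y\to x_{i+1}\to x_{i'+1}$ has $n=a+1+i'-i$ steps, and by (F1) and (F3) integrating over it gives a kernel at most $Cf^{*n}$. Summing over the at most $2i$ values of $m$,
$$Q\le C\sum_{K_0\le i\le i'<K_1}\frac1{i\,i'^2}\sum_{a=0}^{2i}D_{a+1+i'-i}.\tag{2}$$
Neither (1) nor (2) uses positivity of the lags.

**(*iii*) The bound $D_n\le Cd(n)$.** Two walks with $n$ and $b$ steps and the same end types have counts $F$ and $F+h$, where $h\in\mathcal Z$ and $\sum_eh_e=b-n$. Their durations agree when $S-S'=\beta\langle\bar\delta,h\rangle$.

Put $\bar n=\max(n,b)$. Apply Lemma 5(b) to the longer walk and average over the shorter one using Lemma 5(a). The contribution of $h$ to $D_n$ is at most
$$C\beta\,\bar n^{-r/2}\exp\Big(-c\,\frac{|h-(b-n)\pi|+\beta|\langle\bar\delta,h\rangle|}{\sqrt{\bar n}}\Big).$$
The numerator is at least $c\|h\|$, because
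$$|b-n|\,\langle\bar\delta,\pi\rangle\le|\langle\bar\delta,h\rangle|+C|h-(b-n)\pi|.$$
Also $n\le\bar n\le n+\|h\|$. Grouping the circulations by $k=\lfloor\|h\|/\sqrt n\rfloor$ and using Lemma 7(a),
$$D_n\le C\beta n^{-r/2}\nu(\sqrt n)\sum_{k\ge0}(k+1)^re^{-ck/\sqrt{1+k}}\le Cd(n).$$

**(*iv*) Summation.** For $K\ge T^*$ we have
$$d(K)\le C,\qquad \sum_{n\le K}n\,d(n)\le CK^2.\tag{3}$$
The first bound holds because $K\ge s_1^2$. For the second, use $d(n)\le C\sum_{k=0}^rs_1\cdots s_k\,n^{-k/2}$.

- A term with $k\le3$ contributes at most $Cs_1^kK^{2-k/2}\le CK^2$.
- A term with $k\ge5$ contributes at most $C\beta\le CK^2$.
- The term $k=4$ contributes at most $Cs_1s_2s_3s_4(1+\log K)$. This is at most $CK^2$ at $K=T^*\le C\beta^2$, and so for all larger $K$.

Choose $K_0\in[T^*,2T^*)$ and fix $i$ in (2). By (3), the terms with $i'\le2i$ total at most $Ci^{-3}\sum_{n\le4i}nd(n)\le C/i$. Those with $i'>2i$ total at most $Cd(i)\sum_{i'>2i}i'^{-2}\le C/i$. Hence $Q\le CJ$.

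We may assume $T/T^*$ is large, since otherwise the claim is trivial. Taking $K_1\asymp\sqrt{TT^*}$ in (1) completes the proof. ∎

## D Detailed Proof of Possibility (Theorem 2(*i*))

**(*i*) Reduction to older clusters.** A *trace* is a sequence $z=(z_0,\dots,z_\ell)$ with $t(z_0)=0$ whose reversal is a walk. We regard lineages of $o$ as traces. Let $\eta_j$ be the excess of the step from $z_{j+1}$ to $z_j$. Put $\underline\lambda_\ell=\min_u\mu_u$, and $\underline\lambda_j=\min_u\mu_u+g(z_j,z_{j+1})$ for $j<\ell$.

Given a fixed trace and a stationary Hawkes process, independently *link* each pair $(j,y)$ with probability
$$\phi_j(y)=\frac{g(z_j,y)}{g(z_j,y)+\underline\lambda_j}.$$
Let $\tau(z)$ be the probability that some cluster rooted before $t(z_\ell)$ has a linked event.

**Lemma 8.** *Let $\mathcal T$ be a measurable set of traces that contains the one-point traces and is closed under taking initial segments. Then*
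$$\mathbb P(\tilde R\ne R)\le2\,\mathbb P(\gamma\notin\mathcal T)+2\sup_{z\in\mathcal T}\tau(z).$$

*Proof.* The sampled lineage $\tilde\gamma$ is exchangeable with $\gamma$. Hence $\mathbb P(\tilde R\ne R)=2\,\mathbb P(t(\tilde R)<t(R))$, and $\mathbb P(\tilde\gamma\notin\mathcal T)=\mathbb P(\gamma\notin\mathcal T)$.

Let $N^-$ consist of the clusters rooted before $t(R)$, and let $N^+=N\setminus N^-$. No event of $N^+$ precedes $R$. So $t(\tilde R)<t(R)$ forces $\tilde\gamma$ to visit $N^-$.

Run the sampler on $N^+$ alone, with the intensity $\lambda^+$ computed from $N^+$, and call its path $\gamma^+$. We can generate $\tilde\gamma$ by following $\gamma^+$ and, at each visited point, leaving for $N^-$ with probability $1-\lambda^+/\lambda$.

Let $z$ be the longest initial segment of $\gamma^+$ in $\mathcal T$. If $\tilde\gamma\in\mathcal T$ and it visits $N^-$, it must leave at a point of $z$. Since $\lambda^+(z_j)\ge\underline\lambda_j$, the conditional probability of leaving there is
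$$1-\prod_{j\le\ell}\frac{\lambda^+(z_j)}{\lambda(z_j)}\le1-\prod_{j\le\ell}\prod_{y\in N^-}(1-\phi_j(y)).$$
Given $N^+$ and $\gamma^+$, the process $N^-$ is the Poisson cluster process with roots before $t(R)$, and $t(R)\le t(z_\ell)$. So the right side has conditional mean at most $\tau(z)$. ∎

**(*ii*) Common setup.** Write $\sigma=s_1s_2s_3s_4\le C\beta$. Since $2\le T=o(T^*)$, we have $\beta\to\infty$ and $T\le C\beta^2$. Passing to subsequences, it suffices to treat three cases:

- **Case I:** $T^2/\beta\to0$.
- **Case II:** $T\ge\beta^{1/3}$ and $T/s_1^2\to0$.
- **Case III:** $T\ge\beta^{1/3}$ and $T^2/(\sigma\log\beta)\to0$.

Fix $A\ge1$ and put $H=AT$. In each case we show that the bound of Lemma 8 vanishes as $\beta\to\infty$ and then $A\to\infty$. Traces in $\mathcal T$ are always required to satisfy
$$\sum_{j<\ell}(1+\eta_j)\le H.\tag{4}$$
By (F3) and Markov's inequality, $\gamma$ violates (4) with probability at most $C/A$.

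Integrating over the time of $y$ and summing over its type,
$$\int\phi_j\le\frac C\beta\log\Big(1+\frac{C\beta}{\underline\lambda_j}\Big)\le\frac C\beta\times\begin{cases}1+\eta_j,&j<\ell,\\ \log\beta,&j=\ell.\end{cases}\tag{5}$$
Links whose step $y\to z_j$ has excess above $10\log\beta$ have expected number at most $CTH\beta^{-10}\to0$. We disregard them from now on.

**(*iii*) Case I: first moment.** Define $\mathcal T$ by (4). By (F1) and (5), the expected number of links is at most $CT(H+\log\beta)/\beta\to0$.

**(*iv*) Case II: a conserved phase.** Define $\mathcal T$ by (4) and the requirement that every $n$-step subwalk has $\mathrm{fl}\le A(Hn)^{1/4}$.

For each power of two $n\le H$, the subwalks with length in $[n,2n)$ are covered by $CH/n$ overlapping blocks of length $4n$. By Lemma 5(a), $\gamma$ satisfies (4) and fails the new requirement with probability at most
$$C\sum_n(H/n)e^{-cA(H/n)^{1/4}}\le Ce^{-cA}.$$

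Fix $z\in\mathcal T$. All linked events lie in $[-CH,0]$. For $K$ a power of two, call an event of generation in $[K,2K)$ *wild* if $K>H$ or its lineage has $\mathrm{fl}>A(HK)^{1/4}$.

Suppose a cluster has an event in $[-CH,0]$ with generation in $[K,2K)$ and $\mathrm{fl}/\sqrt K\in[x,x+1)$. Then its root lies in an interval of length $C(H+(x+1)K)$. Apply Lemma 6 and sum over integers $x$. The expected number of clusters with a wild event in $[-CH,0]$ is at most
$$C\sum_{K\le H}\frac HKe^{-cA(H/K)^{1/4}}+C\sum_{K>H}e^{-K/(2T)}\le Ce^{-cA}.$$

Next suppose a cluster rooted at time $t_0<t(z_\ell)$ has a non-wild event $y$, of generation in $[K,2K)$, linked to $z_j$. Roots themselves are counted under $K=1$. Since $A\sqrt H=o(s_1)$ and $s_1\le C\beta$,
$$t_0<t(z_\ell)\le t(z_j)\le t_0+CK .$$
Every step lasts at least $\delta_-$, so $\ell-j\le CK$.

Apply Lemma 7(b) to the walk from the root through $y$ to $z_j$, and to the walk from $z_\ell$ to $z_j$. Both have fluctuation at most $CA(HK)^{1/4}$, because $\log\beta\le CH^{1/4}$. Subtracting,
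$$\operatorname{dist}\big(\omega(t(z_\ell)-t_0),\ \Theta-\Theta+\mathbb Z\big)\le CA(HK)^{1/4}/s_1.$$

As $|\omega|\ge c$, this confines $t_0$ to a deterministic set of measure at most $CKA(HK)^{1/4}/s_1$. A cluster reaches the required generation with probability at most $C/K$. Summing over $K\le H$,
$$\tau(z)\le Ce^{-cA}+CA\sqrt H/s_1+o(1)=Ce^{-cA}+o(1).$$

**(*v*) Case III: contacts come in clumps.** Let $\mathcal K=\{k\in\mathbb N:\beta^{1/20}\le2^k\le\beta^{1/10}\}$, $k_*=\max\mathcal K$ and $n_*=2^{k_*}$. For large $\beta$, $|\mathcal K|\ge k_*/3\asymp\log\beta$.

*Smooth ends.* Call a scale $k$ *good* for an end of a walk if all subwalks at that end with at most $2^k$ steps have $\mathrm{fl}\le B2^{k/2}$. Call the end *smooth* if the walk has at least $n_*$ steps and at least three quarters of the scales in $\mathcal K$ are good. We claim that for a suitable constant $B$, and either end of a reference walk with at least $n_*$ steps,
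$$P_v(\text{the end is not smooth})\le C/\log\beta.\tag{6}$$

Counting from that end, let block $0$ be the first step and block $k$ be steps $2^{k-1}+1,\dots,2^k$. Let $2^{k/2}\xi_k$ be the largest fluctuation within block $k$. Given the chronologically earlier blocks, $\xi_k$ has bounded second moment by Lemma 5(a). Chebyshev's inequality for martingales gives $\sum_{k\le k_*}\xi_k\le C_1k_*$ with probability at least $1-C/k_*$.

The largest fluctuation at scale $k$, divided by $2^{k/2}$, is at most $\sum_{k'\le k}2^{(k'-k)/2}\xi_{k'}$. On the event above these quantities sum to at most $4C_1k_*$. So $B=48C_1$ proves (6).

*The set $\mathcal T$.* Call an index $j$ of a trace *rough* if the walk from $z_j$ to $z_0$ is not smooth at $z_j$. Define $\mathcal T$ by (4) and
$$\sum_{j<\ell}(1+\eta_j)\mathbf 1(j\text{ is rough})\le H/\log\beta.\tag{7}$$
Roughness of $j$ depends only on $z_0,\dots,z_j$. Thus $\mathcal T$ is closed under initial segments, and under the reference law roughness of $j$ is independent of $\eta_j$. For $\gamma$, the left side of (7) has mean at most $C(n_*+T/\log\beta)\le CT/\log\beta$. Hence $\mathbb P(\gamma\notin\mathcal T)\le C/A$.

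*Exceptional links.* Fix $z\in\mathcal T$, and give every event an independent uniform mark $V\in[0,1]$. Call $y$ *regular* if its lineage is smooth at $y$ and
$$\sum_{2^{k-1}<a\le2^k}\big(1-V(y^{(a-1)})\big)\ge2^{k-3}\qquad\text{for all }k\in\mathcal K.\tag{8}$$
By (F1), (6) and Hoeffding's inequality, irregular events have intensity at most $CT/\log\beta$. By (4), (5) and (7), the links $(j,y)$ with $j=\ell$, $j$ rough or $y$ irregular have expected number at most
$$CHT/(\beta\log\beta)\le CAT^2/(\sigma\log\beta)\to0.$$

*Heavy events.* Define
$$\kappa(x)=\#\{j:u(z_j)=u(x),\ |t(z_j)-t(x)|\le1/\beta\}.$$
Let $\Psi(x)$ be the expected sum of $\kappa$ over the strict descendants of an event placed at $x$, and put
$$\Gamma(y)=\sum_{a=1}^{\operatorname{gen}y}\big(1-V(y^{(a-1)})\big)\Psi(y^{(a)}).$$
Call $y$ *heavy* if $\Gamma(y)\ge\theta:=c_0\sigma(\log\beta)/\beta$, where $c_0$ is a small constant chosen below.

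Explore each cluster depth first, taking siblings in increasing order of marks. Whether $y$ is the first heavy event of its cluster depends only on its marked lineage and the subtrees explored earlier. By (F2), the later siblings of $y$ and of its ancestors, with their descendants, are independent of those subtrees given the marked lineage. Their expected sum of $\kappa$ is $\Gamma(y)$. Therefore
$$\theta\ \mathbb E\,\#\{\text{clusters with a heavy event}\}\le\mathbb E\sum_{x\in N}\kappa(x)\le CHT/\beta .$$
So a heavy event exists with probability at most $CAT^2/(\sigma\log\beta)\to0$.

*Every remaining link is to a heavy event.* Let $(j,y)$ be a link with $j$ not rough and $y$ regular. At least half of the scales $k\in\mathcal K$ are good at both $z_j$ and $y$. For such $k$ and $a,b\in(2^{k-1},2^k]$, consider the walk
$$y^{(a)}\to\dots\to y\to z_j\to\dots\to z_{j-b}.$$
It has $n=a+b+1\asymp2^k$ steps and $\mathrm{fl}\le C\sqrt n$. Let $F$ and $S$ be its counts and centered excess.

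Take $h\in\mathcal Z$ with $\|h\|\le\sqrt n$. A line of descent from $y^{(a)}$ with counts $F+h$ has $n'=n+O(\sqrt n)$ steps and ends at type $u(z_{j-b})$. Its counts satisfy $|F+h-n'\pi|\le C\sqrt n$. It ends within $1/\beta$ of $t(z_{j-b})$ when its centered excess is within $1$ of $S-\beta\langle\bar\delta,h\rangle=O(\sqrt n)$.

Since $n'\le T$, (F1) and Lemma 5(c) show that the expected number of such lines is at least $cn^{-r/2}$. Summing over $h$ and using Lemma 7(a), the index $j-b$ contributes at least
$$cn^{-r/2}\nu(\sqrt n)\ge c\,d(n)/\beta\ge c\sigma/(\beta n^2)$$
to $\Psi(y^{(a)})$. Sum over $b$, and then over $a$ using (8). Each of these scales contributes at least $c\sigma/\beta$ to $\Gamma(y)$. Hence $\Gamma(y)\ge\theta$ if $c_0$ is small enough.

Thus $\sup_{z\in\mathcal T}\tau(z)\to0$. This settles Case III and proves Theorem 2. ∎

## E Proofs of Corollary 3 and Proposition 4

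**Corollary 3.** The general bounds follow from $s_i\ge1$ and $\prod s_i\asymp\beta$. If $r=1$, then $s_1\asymp\beta$ and all the claims follow.

Let $r\ge2$ and let $\delta$ have a bounded density. With constants depending on that density,
$$\mathbb P(s_r\le w)\le\sum_{h\in\mathcal Z,\ 0<|h|\le w}\mathbb P\big(|\langle\delta,h\rangle|\le w/\beta\big)\le C\sum_{h\in\mathcal Z,\ 0<|h|\le w}\frac w{\beta|h|}\le\frac{Cw^r}\beta .$$
Since $\prod s_i\asymp\beta$, each $s_i/\beta^{1/r}$ with $i\le r$ is bounded above and away from zero in probability. Substituting into $T^*$ gives (*i*).

For (*ii*), take $w=\beta^{1/r-\varepsilon}$ and apply the Borel–Cantelli lemma along $\beta=2^k$. As $s_r$ is nondecreasing in $\beta$, almost every $\delta$ has $s_i=\beta^{1/r+o(1)}$ for all $i\le r$.

For (*iii*), directed cycles generate $\mathcal Z$, so $\langle\delta,\mathcal Z\rangle\subset p\mathbb Z$ for some $p>0$. Any $r$ independent circulations include one with $\langle\delta,h\rangle\ne0$. Hence $s_1\ge p\beta$. ∎

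**Proposition 4.** Let $\delta=0$. Facts (F1)–(F3) and Lemmas 5 and 6 remain valid.

The entries of $M^b$ are bounded, and the $\mathrm{Gamma}(b,\beta)$ densities sum over $b\ge1$ to $\beta$. Hence $D_n\le C\beta$, and (2) gives $Q\le C\beta J$. Taking $K_0=1$ and $K_1\asymp\sqrt T$ in (1) yields $p^*\le C\sqrt{\beta/\log T}$. This proves the second claim.

Now let $(\log T)/\beta\to0$, and put $\varepsilon=2(\log T)/\beta+\beta^{-1/2}$. Let $\hat R$ be the latest event, up to and including $o$, that is immediately preceded by an empty interval of length $\varepsilon$. It equals $R$ unless one of two things happens.

First, a step of $\gamma$ may last at least $\varepsilon$. By (F3), this has probability at most $CTe^{-\beta\varepsilon}\to0$.

Second, another cluster may have an event within $\varepsilon$ before $R$. A lineage of $n$ steps lasts at most $(n+\mathrm{fl})/\beta$. By Lemma 6, the mean duration of a cluster is therefore at most
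$$\frac C\beta\sum_{k\ge0}\rho^{2^{k-1}}\le \frac{C\log T}\beta.$$
By (F3), the second failure has probability at most $C(\varepsilon+(\log T)/\beta)\to0$. ∎
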